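# Predefined-time Cooperative Guidance for Planar Simultaneous Arrival under Hard Airframe Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of planar constant-speed vehicles must reach a stationary target at one instant, although only some of them sense it. Gopikannan, Kumar and Sinha proposed a predefined-time scheme for this task. Their analysis uses fixed graphs, unlimited lateral acceleration and an approximate time-to-go. We give a distributed law that respects hard input and state limits on nonlinear airframes and allows switching directed graphs. It recovers the target position by a predefined time $t_p$ and makes the exact times-to-go agree by a predefined time $t_e>t_p$.

Each airframe is assumed to be a known single-input control-affine system satisfying a controllability and a detectability condition at straight flight. We also assume that the airframe can be trimmed after launch, that the initial range is not too small, and that the network contains suitable time-ordered paths. Initial headings are arbitrary.

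Let $T^*$ be the largest individual minimum time, which no law can beat. If the seeker-less vehicles start at trim, the team arrives together no later than $\max\{t_e+H,\ T^*+(2+\varepsilon)t_p\}$. Here $\varepsilon>0$ is arbitrary, $H$ is independent of the geometry and the network, and the factor $2$ cannot be lowered. If all vehicles have seekers and $T^*\ge t_e+H$, the team arrives exactly at $T^*$. For general airframes the law uses onboard trajectory planning, and $H$ is not explicit. For the kinematic model, both are given in closed form.

***Keywords***— Cooperative guidance, predefined-time consensus, minimum time, state constraints, path elongation.

## 1 Introduction

A vehicle that cannot change its speed controls its arrival time through the length of its path. When several such vehicles must arrive together, they have to agree on a time that each of them can meet. Which times can be met depends on the limits and lags of the airframes. The task is harder when some vehicles learn the destination only from their neighbors, and when the agreement is made in flight.

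Many cooperative laws feed back differences between time-to-go estimates, as in [2], and prescribed-time protocols such as [3] let the designer choose when a disagreement vanishes. The work in [1] combined a predefined-time observer, a predefined-time consensus law and a sliding mode autopilot for a team in which only some vehicles carry seekers. Its main result, [1, Theorem 2], asserts consensus of time-to-go estimates at a chosen time $t_e$ over a fixed strongly connected digraph, followed by simultaneous arrival. The gains depend on graph spectra, and the command divides by $\sin 2\sigma$, where $\sigma$ is the lead angle. Saturation and airframe dynamics do not enter the proof of that theorem, and the arrival time is not compared with the best possible one. The effect of actuator limits on the attainable convergence time is left open there.

Another line of work lets the slowest vehicle set the schedule. This idea appears in the coordination variables of [4] and in the consensus laws of [5,6], the second of which allows switching graphs. The closest result on optimality is due to Xiao et al. [7], who treat Dubins vehicles with known targets on a fixed undirected graph. Their Theorem 3 gives the minimum arrival time in the limit of infinite heading gain, under a condition that involves a sum over the team. The vector fields of [8] also assign the final heading, but their arrival guarantee uses an agreement made before the mission and imposes no turn-rate limit. The arrival guarantees in [5–8] concern kinematic models.

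Waiting for the slowest vehicle requires the others to be able to arrive later by exactly the right amount. This is not automatic. The feasible path lengths of a Dubins vehicle can have a gap, as determined in [9] for a free final heading and in [10] for a fixed one. Those analyses rely on the geometry of circles and lines. No such description is available for a general airframe, and optimal controls can already chatter when the input is the angular acceleration [11].

We resolve this difficulty without describing the optimal trajectories. The contributions are as follows.

We prove a postponement theorem for every airframe that satisfies the two conditions of Assumption 1 and starts from a state that can be trimmed without crossing the target (Theorem 2). Above a constant $H$, the set of feasible arrival times has no gaps. Moreover, the vehicle can fly toward any such time, including the minimum one, and wait until $H$ before that time to choose an arbitrary delay.

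We use this to strengthen [1, Theorem 2] (Theorem 3). Under Assumptions 1–3, the exact times-to-go agree at any predefined $t_e$, all limits are respected, and the airframe dynamics are part of the proof. The graphs may switch, and no spectral information is used. Whenever the arrival time exceeds $t_e+H$, it is the minimum possible from the states in which the vehicles begin guided flight.

We verify Assumption 1 for the canard airframe of [1], with common lift and moment shape functions and generic coefficients, and show that bounded actuator disturbances can be rejected exactly. For the kinematic model we give a closed-form switching law. We also show that neither $t_e$ nor $H$ can be dropped from the arrival bound, and that the coefficient $2$ of $t_p$ cannot be lowered.

Several tools are borrowed. The network protocol combines max-consensus [14] with a fixed-time nonlinearity [15]. The fact that long efficient trajectories pass near a steady motion is the turnpike principle; see [12]. Concatenation of maneuvers between trim states follows [13], and sliding from the initial instant follows [16]. The main new step is Lemma 3, which deforms a nearly straight arc even if its input is saturated throughout.

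Section 2 states the model and the problem. Section 3 develops the estimation, guidance and control layers. Section 4 evaluates the design analytically, and Section 5 concludes.

## 2 Background and Problem Formulation

Consider $N\ge2$ vehicles and a stationary target at $\mathbf p\in\mathbb R^2$. As in [1], the vehicles share a clock and an inertial frame, each knows its own state, and collisions between vehicles are not modeled. Vehicle $i$ has position $\mathbf P_i$, constant speed $V_i>0$, heading $\gamma_i$ and lateral acceleration $a_i$:

$$\dot{\mathbf P}_i=V_i(\cos\gamma_i,\ \sin\gamma_i),\qquad \dot\gamma_i=a_i/V_i. \tag{1}$$

Its range is $r_i=|\mathbf p-\mathbf P_i|$. Its lead angle $\sigma_i\in(-\pi,\pi]$ is the heading minus the line-of-sight (LOS) angle. We omit the index when discussing one vehicle.

The airframe, which may differ between vehicles, is

$$\dot z=g_0(z)+g_1(z)u,\qquad a=h_0(z)+h_1(z)u,\qquad z\in Z,\quad |u|\le\bar u. \tag{2}$$

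The input $u$ is scalar and measurable, and $\bar u>0$. The functions are $C^2$, with $g_0(0)=0$ and $h_0(0)=0$. The envelope $Z\subset\mathbb R^m$ is compact and contains $0$ in its interior. It need not be convex, and it may encode limits on acceleration, angle of attack, body rate and deflection. We allow $m=0$ and $a=u$. This *kinematic model* is the model of [1, Theorem 2] with an acceleration limit added.

A solution of (1)–(2) that obeys both constraints is *admissible*. The vehicle is at *trim* when $z=0$, and *straight flight* means $z\equiv0$, $u\equiv0$. A *route* is an admissible arc that meets the target at its final time and not before.

**Assumption 1.** For each vehicle:

(a) The linearization of the dynamics of $(y,\gamma,z)$ about straight flight along the $x$-axis is controllable, where $\mathbf P=(x,y)$.

(b) Every admissible motion defined for all $t\in\mathbb R$ with $a=0$ almost everywhere has $z\equiv0$.

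Both conditions hold for the kinematic model, for a first-order lag, and for the rate-limited model $\dot a=u$. Lemma 8 treats the canard airframe.

Fix times $0<t_p<t_e$. A seeker-equipped vehicle knows $\mathbf p$ at time $0$, and we set $t_i=0$ for it. For a seeker-less vehicle we set $t_i=t_p$.

**Assumption 2.** There is a known $t_a\ge0$ such that each $z_i(0)$ can be steered admissibly to trim within time $t_a$. In addition, $r_i(0)>V_i\max\{t_a,t_i\}$.

The range condition keeps a vehicle from crossing the target before it has settled or learned where the target is. If all vehicles have seekers and start at trim, it reduces to $r_i(0)>0$. We call a state *recoverable* if some admissible arc of duration at most $t_a$ leads from it to trim without touching the target.

Communication is described by measurable functions $w_{ij}(t)\in\{0,1\}$, with $w_{ij}(t)=1$ when $i$ hears $j$. They define the *sensing graph* for $t<t_p$ and the *actuation graph* afterwards. Let $\kappa(t)\ge0$ be a gain that is locally integrable on each of the two *phases* $[0,t_p)$ and $[t_p,t_e)$.

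**Definition 1.** Vehicle $j$ *reaches* vehicle $i$ in a phase if there are vehicles $j=i_0,\dots,i_n=i$, with $n\ge0$, and times $s_0<\dots<s_n$ in that phase such that

$$\int_{s_{l-1}}^{s_l}\kappa(t)\,w_{i_l i_{l-1}}(t)\,dt\ge1,\qquad l=1,\dots,n.$$

**Assumption 3.** In the first phase, every vehicle is reached by a seeker-equipped vehicle. In the second phase, every vehicle reaches every other.

*Remark 1.* The graphs in [1] are fixed, with the sensing graph rooted at the target and the actuation graph strongly connected. They satisfy Assumption 3 with $\kappa=1/(t_p-t)$ in the first phase and $\kappa=1/(t_e-t)$ in the second. These gains use no information about the graphs. If a bound $\bar N\ge N$ is known, the constant gains $\bar N/t_p$ and $\bar N/(t_e-t_p)$ suffice. Assumption 3 also admits graphs that are disconnected at every instant.

We shall use a standard continuity property of control-affine systems.

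**Lemma 1.** Consider $\dot X=A(t,X,\varpi)+B(t,X,\varpi)u$ on a compact interval, where $A$, $B$ and their $X$-derivatives are continuous. Suppose that $X_k(0)\to X(0)$, $\varpi_k\to\varpi$, and $u_k\to u$ weak-$*$ in $L^\infty$. If the limiting solution exists on the whole interval, then so does $X_k$ for large $k$, and $X_k\to X$ uniformly.

*Proof.* In a compact tube around $X$, the solutions are equi-Lipschitz. Since the equation is affine in $u$, every uniform limit of them solves the limiting integral equation. Uniqueness identifies this limit with $X$ and rules out exit from the tube for large $k$. ∎

Let $\tau_i(t)$ be the infimum of the durations of routes from the state of vehicle $i$ at time $t$, and put

$$T^*=\max_i\tau_i(0).$$

No law, even a centralized one with full information, brings the whole team to the target before $T^*$.

**Problem 1.** Under Assumptions 1–3, design a distributed law with admissible motions such that every vehicle knows $\mathbf p$ by $t_p$ and the true times-to-go agree by $t_e$. All vehicles must first reach the target at a common time, as close to $T^*$ as possible.

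## 3 Constrained Cooperative Estimation-Guidance-Control Framework

The choice of time-to-go matters. The estimate used in [1] is $\tilde t_i=(r_i/V_i)(1+\sin^2\sigma_i/\nu_i)$, with constants $\nu_i>0$. It cannot be brought to consensus at a predefined time from all initial conditions.

**Lemma 2.** If $r_1(0)/V_1-t_e>(1+1/\nu_2)\,(r_2(0)/V_2+t_e)$, then $\tilde t_1>\tilde t_2$ on $[0,t_e]$ for all lateral accelerations, bounded or not.

*Proof.* We have $|\dot r_i|\le V_i$ and $r_i/V_i\le\tilde t_i\le(1+1/\nu_i)\,r_i/V_i$. ∎

Thus [1, Theorem 2] needs a restriction on the initial geometry. We instead let each vehicle keep a planned arrival time $T_i(t)$, and set $t_{\mathrm{go},i}=T_i-t$. We will prove that this is the true remaining flight time for $t\ge t_e$.

Both network tasks use the protocol

$$\dot x_i=\kappa(t)\sum_jw_{ij}(t)\,\psi(x_j-x_i),\qquad 
\psi(e)=\begin{cases}\pi\sqrt e\,(1+e),&e\ge0,\\0,&e<0.\end{cases} \tag{3}$$

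The observer runs four copies of (3) in the first phase, for the positive and negative parts of the two coordinates of $\mathbf p$. Seeker-equipped vehicles start from the true values, and the others start from zero. Subtracting the negative parts from the positive parts gives the estimate $\hat{\mathbf p}_i$. All values are held constant after their phase ends.

**Theorem 1 (Distributed Estimation and Agreement).** Under Assumption 3, every Carathéodory solution satisfies $\hat{\mathbf p}_i=\mathbf p$ for all $i$ from some instant before $t_p$. In the second phase, from any initial values, every solution of (3) satisfies $x_i=\max_jx_j(t_p)$ for all $i$ from some instant before $t_e$.

*Proof.* Each $x_i$ is nondecreasing. At almost every time, the derivative of $\max_ix_i$ equals that of a maximizing component, which is zero. Hence the maximum keeps its initial value $\bar x$, and solutions exist throughout the phase.

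Take a chain as in Definition 1 that starts at a vehicle with initial value $\bar x$. Suppose that $x_{i_{l-1}}=\bar x$ from time $s_{l-1}$ on. Then $e=\bar x-x_{i_l}$ satisfies $\dot e\le-\kappa\, w_{i_li_{l-1}}\psi(e)$. If $e(s_l)>0$, we obtain the contradiction

$$1\le\int_{s_{l-1}}^{s_l}\kappa\, w_{i_li_{l-1}}\,dt\le\int_{e(s_l)}^{e(s_{l-1})}\frac{de}{\psi(e)}<\int_0^\infty\frac{de}{\psi(e)}=1.$$

Induction along the chain proves both claims, since in each copy of the observer $\bar x$ is the true value. ∎

The right-hand side of (3) therefore vanishes before the gains of Remark 1 become unbounded.

We now study one vehicle under Assumption 1. Until the cooperative law is stated, we rescale length and input so that $V=1$ and $\bar u=1$. For $0<\eta<1$, an *$\eta$-stretch* is an admissible arc such that, in some rotated and translated frame, $x$ increases from $0$ to $1$ while $\xi=(y,\gamma,z)$ satisfies $|\xi|\le\eta$. The input on a stretch need not be small.

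**Lemma 3.** For every $\varepsilon>0$ there are $\eta,\ell,\rho>0$ with the following property. Every $\eta$-stretch can be replaced by an admissible arc with the same initial state and duration at most $3$, of any of these three kinds:

(a) The final state is unchanged, and the duration increases by any prescribed amount in $[0,\ell]$.

(b) The final $\gamma$ and $z$ are unchanged, the final position is shifted by any prescribed $\Delta\in\mathbb R^2$ with $|\Delta|\le\rho$, and the duration increases by at most $(1+\varepsilon)|\Delta|$.

(c) The arc ends at trim.

*Proof.* With $x$ as the independent variable, the dynamics are

$$\xi'=F(\xi)+G(\xi)u,\qquad F=\frac{(\sin\gamma,\ h_0,\ g_0)}{\cos\gamma},\qquad G=\frac{(0,\ h_1,\ g_1)}{\cos\gamma}. \tag{4}$$

The linearization at the origin is the one in Assumption 1(a). Hence $G(0)\ne0$. There is also a continuous $b:[0,1]\to\mathbb R^{m+2}$ such that, for every vector $c$, the input $b\cdot c$ steers the linearization from $0$ to $c$. Fix a continuous function $v$ outside the span of the components of $b$.

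Take any sequence of $\eta_k$-stretches with $\eta_k\to0$, and denote their states and inputs by $\xi_k$ and $u_k$. It suffices to find $\ell$ and $\rho$, independent of the sequence, for which (a)–(c) hold for all large $k$. By (4), every weak-$*$ limit point $u$ of $(u_k)$ satisfies $G(0)\int_0^su=0$ for all $s$. Thus $u_k\to0$ weak-$*$.

*A family of deformations.* For parameters $\varpi=(\lambda,\mu,\Delta)$ and $c$, solve on $[0,1]$

$$\xi'=(1+\Delta_x)\,[F(\xi)+G(\xi)u],\qquad \xi(0)=\xi_k(0),\qquad u=(1-\lambda)u_k+\mu v+b\cdot c. \tag{5}$$

This describes an arc along which $x$ increases by $1+\Delta_x$. Its endpoint error and duration are

$$E_k(\varpi,c)=\xi(1)-\xi_k(1)-(\Delta_y,0,0),\qquad 
\mathcal D_k(\varpi,c)=(1+\Delta_x)\int_0^1\sec\gamma\,ds.$$

Define $E_\infty$ and $\mathcal D_\infty$ by replacing $u_k$ and $\xi_k$ with zero. These maps depend neither on the sequence nor on $\lambda$. Moreover, $E_\infty(0,0)=0$ and $\partial_cE_\infty(0,0)=I$.

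Let $\mathcal B=\{|c|\le\rho_1\}$ and $Q=\{0\le\lambda\le1,\ |\mu|+|\Delta|\le\rho_2\}$. Choose $\rho_1$, and then $\rho_2\le1/2$, so small that on $Q\times\mathcal B$ the limiting solutions stay in $\{|\gamma|<\pi/3,\ z\in\operatorname{int}Z\}$ and

$$\|b\cdot c\|_\infty\le1,\qquad \|\partial_cE_\infty-I\|\le\tfrac14,\qquad |E_\infty(\varpi,0)|\le\tfrac14\rho_1.$$

System (5), together with its variational equations in $(\varpi,c)$, is affine in $u_k$. Applying Lemma 1 along convergent parameter sequences gives $E_k\to E_\infty$ and $\mathcal D_k\to\mathcal D_\infty$ in $C^1(Q\times\mathcal B)$. For large $k$, all the arcs also satisfy $z\in Z$ and $|\gamma|<\pi/3$, so their durations are at most $3$.

For large $k$, the map $c\mapsto c-E_k(\varpi,c)$ is a $\frac12$-contraction of $\mathcal B$ into its interior. Its fixed point $c_k(\varpi)$ solves $E_k=0$, and uniqueness gives $c_k(0)=0$. By the implicit function theorem, $c_k$ is $C^1$ with derivative $-(\partial_cE_k)^{-1}\partial_\varpi E_k$. Consequently $c_k\to c_\infty$ in $C^1(Q)$. The durations $d_k(\varpi)=\mathcal D_k(\varpi,c_k(\varpi))$ likewise converge to $d_\infty$ in $C^1(Q)$.

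*The input limit.* Since $c_\infty$ does not depend on $\lambda$, we have $\partial_\lambda c_k\to0$ uniformly. Integrating along the segment from $0$ to $\varpi$ gives, for large $k$ and for $k=\infty$,

$$\|\mu v+b\cdot c_k(\varpi)\|_\infty\le\tfrac12\lambda+K(|\mu|+|\Delta|),$$

where $K>0$ depends only on the limiting problem. Choose

$$\lambda=2K(|\mu|+|\Delta|),\qquad |\mu|+|\Delta|\le\rho_3:=\min\{\rho_2,\,1/(2K)\}. \tag{6}$$

Then $|u|\le(1-\lambda)+\lambda=1$, so the deformed arc is admissible.

*Part (a).* Use (6) with $\Delta=0$ and $0\le\mu\le\rho_3$. At $\mu=\rho_3$, the limiting arc starts and ends at $\xi=0$, and its input is nonzero by the choice of $v$. Suppose that $\gamma\equiv0$ on this arc. Extend it by straight flight in both directions. Assumption 1(b) gives $z\equiv0$, so $\xi\equiv0$ and $G(0)u\equiv0$, a contradiction.

Its duration is therefore $1+2\ell$ for some $\ell>0$. As $\mu$ runs from $0$ to $\rho_3$, the value $d_k$ moves continuously from the original duration, which tends to $1$, to a value that tends to $1+2\ell$. The intermediate value theorem gives (a).

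*Part (b).* Use (6) with $\mu=0$, so that $|\varpi|\le(2K+1)|\Delta|$. Since $\sec\gamma=1+O(\gamma^2)$, we have $d_\infty(\varpi)=1+\Delta_x+O(|\varpi|^2)$. Choose $\rho\le\rho_3$ such that

$$|\nabla d_\infty(\varpi)-\nabla d_\infty(0)|\le\frac{\varepsilon}{4K+2}\qquad\text{for }\varpi\in Q,\ |\varpi|\le(2K+1)\rho.$$

For large $k$, the gradient $\nabla d_k$ is within $\varepsilon/(2K+1)$ of $\nabla d_\infty(0)$ on this convex set. Hence $d_k(\varpi)-d_k(0)\le\Delta_x+\varepsilon|\Delta|$.

*Part (c).* Take $\lambda=1$, $\mu=0$ and $\Delta=0$. Since $\xi_k(1)\to0$, the same contraction argument solves $E_k+\xi_k(1)=0$ in $\mathcal B$. The resulting input $b\cdot c$ is admissible, and $\xi(1)=0$. ∎

**Lemma 4.** For every $C>0$ and $\eta\in(0,1)$ there is $L$ such that the following holds. Every admissible arc of duration $L$ with $\int(1-\cos\gamma)\,dt\le C$ in some fixed frame contains an $\eta$-stretch.

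*Proof.* Otherwise there are such arcs of duration $2k^2$ with no $\eta$-stretch. Each has a subarc of duration $2k$ on which the integral is at most $C/k$. Parametrize this subarc by $[-k,k]$, translate its position at time $0$ to the origin, and take $\gamma(0)\in[-\pi,\pi]$.

Since $Z$ is compact, a subsequence converges locally uniformly, with inputs converging weak-$*$. As in Lemma 1, the limit is an admissible motion on $\mathbb R$. It has $\cos\gamma\equiv1$, so $\gamma\equiv0$, $y\equiv0$ and $a=0$ almost everywhere. Assumption 1(b) gives $z\equiv0$. Thus, far enough along the subsequence, the interval $[0,2]$ contains an $\eta$-stretch, a contradiction. ∎

Until Lemma 7, let $\eta$ and $\ell$ be given by Lemma 3 with $\varepsilon=1$.

**Lemma 5.** For every $S\ge0$ there is a constant $C(S)$ with the following property. From every recoverable state at range $r$, and for every $T\ge r+C(S)$, there is a route of duration $T$ whose last $S$ time units are straight flight.

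*Proof.* Apply the inverse function theorem to $c\mapsto E_\infty(0,c)$. For all small $|\phi|$, it gives an admissible arc of duration at most $2$ from $\xi=0$ to $\xi=(0,\phi,0)$. This arc goes from trim to trim, advances one unit along the initial heading, and turns the heading by $\phi$.

Fix a sufficiently large integer $n\ge3$. Concatenating $n$ such arcs with angle $\phi/n$ produces a *turn* through any $\phi\in[-2\pi,2\pi]$. The turn lasts at most $2n$, and its endpoint is continuous in $\phi$. For $\phi=2\pi$, the junctions form a regular polygon, so the turn is a closed *loop*. Denote its duration by $\Lambda$.

The linearization is controllable on every interval. The same argument therefore gives a *sidestep* over any prescribed forward distance. This is a trim-to-trim arc with $|\gamma|<\pi/3$, unchanged final heading, and an arbitrarily small nonzero lateral offset.

Put $R=S+4n+\lceil\Lambda/\ell\rceil+4$, and first recover to trim. If the range is now below $R$, fly straight until it equals $R$. If in that case the target is dead ahead, precede this by a sidestep over half the distance to it. These steps miss the target and take at most $t_a+3R$.

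The range is now at least $R>4n$. Every turn stays within distance $2n$ of its start, so it misses the target and changes the LOS angle by less than $\pi/6$. The intermediate value theorem gives a turn with $\phi\in[-2\pi,2\pi]$ after which the vehicle points at the target. This happens at a time $t_1\le t_a+3R+2n$, at a range between $R-2n$ and $r+t_1$. Straight flight from there arrives by time $r+2t_1$.

To arrive later, insert any number of loops at time $t_1$, and apply Lemma 3(a) to the next $\lceil\Lambda/\ell\rceil$ unit segments. The loops add any multiple of $\Lambda$, and the segments add any amount in $[0,\Lambda]$. The loops start at range greater than $2n$, and the segments at range greater than $3$, so they all miss the target. At least $S$ units of straight flight remain. Take $C(S)=2(t_a+3R+2n)$. ∎

Write $C_0=C(0)$. Every recoverable state satisfies

$$r\le\tau\le r+C_0. \tag{7}$$

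The infimum $\tau$ is attained, by the compactness argument used in Lemma 4.

Call a route *direct* if its duration exceeds its initial range by at most $C_0$. By (7), minimum-time routes from recoverable states are direct. Along any route, the remaining time minus the range is nonincreasing, so every terminal part of a direct route is direct. With the $x$-axis along the initial LOS, a direct route has $\int(1-\cos\gamma)\,dt\le C_0$. Hence each of its subarcs of duration $L$ contains an $\eta$-stretch, where $L$ comes from Lemma 4 with $C=C_0$.

**Lemma 6.** For every $S\ge0$ there is $W(S)\ge S$ with the following property. Given a direct route of duration $T_1\ge W(S)$ and any $T\ge T_1$, there is a route of duration $T$ from the same initial state whose last $S$ time units form a direct route.

*Proof.* Put $J=\lceil(C(S)+6)/\ell\rceil$ and $W(S)=JL+S+C_0+4$. The first $JL$ time units contain $J$ non-overlapping $\eta$-stretches. Each starts at range at least $T_1-JL-C_0>3$, so no replacement from Lemma 3 meets the target. Lemma 3(a) then produces every duration in $[T_1,T_1+J\ell]$ without changing the last $S$ time units of the route.

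For larger $T$, follow the route to the start of the first stretch and apply Lemma 3(c). The vehicle reaches trim at a time $t_2$ with $t_2+r(t_2)\le T_1+6$. Lemma 5 now produces every duration $T\ge T_1+6+C(S)$, with the last $S$ time units straight. The two ranges of durations cover $[T_1,\infty)$. ∎

**Theorem 2 (Postponement of Arrival).** Under Assumption 1, there is a constant $H$, depending only on the vehicle and $t_a$, with the following property. From every recoverable state and for every $T_0\ge\max\{\tau,H\}$, there is a family of routes $(\Gamma_T)_{T\ge T_0}$ such that $\Gamma_T$ has duration $T$ and all members coincide on $[0,T_0-H]$. Every larger $H$ has the same property.

*Proof.* Put $S=W(0)$ and $H=W(S)+C(S)$. If $\tau\ge W(S)$, apply Lemma 6 to a minimum-time route. Otherwise $r\le\tau<W(S)$, so $T_0\ge r+C(S)$ and Lemma 5 applies. In both cases we obtain a route $\Gamma_{T_0}$ of duration $T_0$ whose last $S$ time units form a direct route.

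This terminal part has duration $W(0)$. By Lemma 6, it can be replaced by a route of any greater duration. The resulting routes coincide on $[0,T_0-S]$, which contains $[0,T_0-H]$. Increasing $H$ only weakens the assertion. ∎

The next lemma measures the cost of flying without knowing the target.

**Lemma 7.** For every $\varepsilon>0$ there is $R_\varepsilon$ such that straight flight for a time $s$, at ranges at least $R_\varepsilon$, increases $\tau$ by at most $(1+\varepsilon)s$.

*Proof.* Take $\eta$ and $\rho$ from Lemma 3 for this $\varepsilon$. Let $R_\varepsilon$ be the constant of Lemma 4 for $C_0$ and this $\eta$. By subdivision, we may assume $s\le\rho$.

A minimum-time route from the earlier state is direct and lasts at least $R_\varepsilon$, so it contains an $\eta$-stretch. Translate the route by $s\mathbf e$, where $\mathbf e$ is the initial heading vector. It now starts at the later state and ends at $\mathbf p+s\mathbf e$. Apply Lemma 3(b) with $\Delta=-s\mathbf e$, and translate the part after the stretch by $\Delta$. The resulting admissible arc ends at $\mathbf p$ and is longer by at most $(1+\varepsilon)s$. ∎

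We return to physical units. Given a constant $H_i$ as in Theorem 2, vehicle $i$ uses the following cooperative law.

1. During $[0,t_p)$, it runs the observer. If it has no seeker, it spends this phase recovering to trim and then flying straight.
2. At time $t_i$, it computes
$$T_i^0=\max\{t_i+\tau_i(t_i),\ t_e+H_i\}. \tag{8}$$
It selects a family from Theorem 2 with $T_0=T_i^0-t_i$ and follows the shortest member.
3. During $[t_p,t_e)$, it updates $T_i$ by (3), starting from $T_i(t_p)=T_i^0$. Only the differences $T_j-T_i=t_{\mathrm{go},j}-t_{\mathrm{go},i}$ are needed.
4. From time $t_e$ on, it follows the member of its family with duration $T_i(t_e)-t_i$.

No vehicle needs the position, speed or model of another.

**Theorem 3 (Cooperative Guidance under Hard Limits).** Let Assumption 1 hold, and fix $t_a\ge0$ and $\varepsilon>0$. There are constants $H_i$, each depending only on vehicle $i$, $t_a$ and $\varepsilon$, for which the following holds with $H=\max_iH_i$. For all $0<t_p<t_e$, and all initial states and networks satisfying Assumptions 2 and 3:

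(i) All motions are admissible, and all vehicles first reach the target at the same time $T$. Moreover, $\hat{\mathbf p}_i(t)=\mathbf p$ for $t\ge t_p$, and $t_{\mathrm{go},i}(t)=T-t$ for $t_e\le t\le T$.

(ii) The arrival time is
$$T=\max\{t_e+H,\ T^\circ\},\qquad T^\circ=\max_i\,[\,t_i+\tau_i(t_i)\,]. \tag{9}$$
No admissible continuation from the states at the times $t_i$ brings the whole team to the target before $T^\circ$. In particular, if all vehicles have seekers and $T^*\ge t_e+H$, then $T=T^*$.

(iii) If the seeker-less vehicles start at trim, and so fly straight until $t_p$, then
$$T^*\le T\le\max\Big\{t_e+H,\ \max_i\,[\tau_i(0)+(2+\varepsilon)t_i]\Big\}\le\max\{t_e+H,\ T^*+(2+\varepsilon)t_p\}. \tag{10}$$

*Proof.* Let $H_i$ be the larger of the constant in Theorem 2 and $2R_\varepsilon+C_0$, computed for vehicle $i$ in its rescaled units.

By Theorem 1, vehicle $i$ knows $\mathbf p$ at time $t_i$. By Assumption 2, it cannot touch the target up to time $\max\{t_a,t_i\}$. Its state at $t_i$ is either at trim or on a recovery arc that ends by time $t_a$, and is therefore recoverable. Since $T_i^0-t_i\ge\max\{\tau_i(t_i),H_i\}$, Step 2 is well defined.

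Theorem 1 gives $T_i(t_e)=T:=\max_jT_j^0$ for every $i$. As $T\ge T_i^0$, the family of vehicle $i$ contains a member that arrives at $T$. All members coincide up to the absolute time $T_i^0-H_i\ge t_e$. Thus the vehicle has been on that member since $t_i$, and Step 4 simply continues along it. This proves (i).

Taking the maximum in (8) gives (9). The optimality assertion follows from the definition of $\tau_i(t_i)$. This proves (ii).

For (iii), only seeker-less vehicles require an estimate. Work in the rescaled units of such a vehicle. If its range stays at least $R_\varepsilon$ on $[0,t_p]$, Lemma 7 gives

$$t_p+\tau_i(t_p)\le\tau_i(0)+(2+\varepsilon)t_p.$$

Otherwise $r_i(s)<R_\varepsilon$ for some $s\le t_p$. Assumption 2 gives $t_p<r_i(0)<s+R_\varepsilon$, and hence $r_i(t_p)<2R_\varepsilon$. By (7),

$$t_p+\tau_i(t_p)\le t_p+2R_\varepsilon+C_0\le t_e+H_i.$$

Substituting these bounds into (9) proves (10). ∎

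*Remark 2.* The consensus time enters (9) only through the threshold $t_e+H$. Above that threshold, reaching agreement in flight costs no time, whatever the size of the team. Under (iii), a mixed team also arrives exactly at $T^*$ if $T^*\ge t_e+H$ and every seeker-less vehicle has $\tau_i(0)\le T^*-(2+\varepsilon)t_p$.

We next consider the canard airframe of [1], with angle of attack $\alpha$, pitch rate $q$, deflection $\delta$ and actuator time constant $t_c$:

$$\begin{aligned}
\dot\alpha&=q-a/V, & a&=L_\alpha f_1(\alpha)+L_\delta f_2(\alpha+\delta),\\
\dot q&=M_qq+M_\alpha f_1(\alpha)+M_\delta f_2(\alpha+\delta),\qquad & \dot\delta&=(u-\delta)/t_c .
\end{aligned} \tag{11}$$

Here the lift and moment use the same shape functions $f_1,f_2$. We assume that these are $C^2$, vanish only at zero, and have unit slope there. Scaled hyperbolic tangents are an example.

**Lemma 8.** Put $\Omega=M_\delta L_\alpha-M_\alpha L_\delta$, and suppose that

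$$L_\delta M_q\Omega\ne0,\qquad V^2M_\delta^2+VL_\delta M_qM_\delta+L_\delta\Omega\ne0.$$

Then (11) satisfies Assumption 1 for every compact envelope containing $0$ in its interior.

*Proof.* Adding a first-order actuator preserves controllability, so we may regard $\delta$ as the input of the linearization. Since $L_\delta\ne0$, an invertible state feedback makes $a$ the input. The linearization becomes

$$\dot y=V\gamma,\quad \dot\gamma=\frac aV,\qquad\qquad 
\dot\alpha=q-\frac aV,\quad \dot q=M_qq-\frac{\Omega}{L_\delta}\alpha+\frac{M_\delta}{L_\delta}a.$$

The first subsystem is controllable and has only the eigenvalue $0$. The second has no zero eigenvalue, and its controllability determinant is

$$-\frac{V^2M_\delta^2+VL_\delta M_qM_\delta+L_\delta\Omega}{V^2L_\delta^2}\neq0.$$

Since the spectra are disjoint, the Hautus test gives Assumption 1(a).

On a motion with $a\equiv0$, we have $\dot\alpha=q$ and $\dot q=M_qq-(\Omega/L_\delta)f_1(\alpha)$. The function

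$$\mathcal E=\tfrac12q^2+\frac{\Omega}{L_\delta}\int_0^\alpha f_1(s)\,ds$$

satisfies $\dot{\mathcal E}=M_qq^2$. The only invariant subset of $\{q=0\}$ is the origin. By LaSalle's principle, a solution bounded on $\mathbb R$ tends to the origin as $t\to\pm\infty$. The monotone function $\mathcal E$ is then constant, so $q\equiv0$ and $\alpha\equiv0$. Finally, $a\equiv0$ gives $\delta\equiv0$. ∎

Suppose now that the actuator obeys $\dot\delta=(u+d-\delta)/t_c$, with an unknown disturbance $|d|\le\bar d<\bar u$. Each vehicle runs the cooperative law on an onboard copy of its undisturbed model, with the same initial state and the reduced input limit $\bar u-\bar d$. This produces reference signals $u^r$ and $\delta^r$.

**Theorem 4 (Autopilot).** Suppose that the reduced models satisfy the hypotheses of Theorem 3. The command

$$u=u^r-\bar d\,\operatorname{sign}(\delta-\delta^r) \tag{12}$$

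satisfies $|u|\le\bar u$, and every Filippov solution coincides with the reference motion. Hence Theorem 3 holds for every such disturbance, with $\tau_i$ and $T^*$ computed for the reduced limits. If the disturbance may depend on the applied input, no law can guarantee arrival before this $T^*$.

*Proof.* The input bound is immediate. The error $s=\delta-\delta^r$ satisfies $s(0)=0$ and

$$t_c\,s\dot s\le-s^2-\bar d\,|s|+|d|\,|s|\le0$$

almost everywhere. Thus $s\equiv0$, and the remaining states equal their references by uniqueness. For the last assertion, the disturbance $d=-(\bar d/\bar u)u$ gives $|u+d|\le\bar u-\bar d$ under any law. ∎

## 4 Performance Evaluations

The evaluations in this section are analytical. We first make the law explicit for the kinematic model, and then examine the terms in (10).

### 4.1 A Closed-Form Law for Kinematic Vehicles

Let $a=u$ and $|a|\le\bar a$. Rescale length and time so that $V=\bar a=1$, and put $X=r\cos\sigma$ and $Y=r|\sin\sigma|$. Call the target *enclosed* if $r^2<2Y$, that is, if it lies strictly inside one of the two minimum-radius turning circles.

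If the target is not enclosed, the minimum-time route is known to be a full-rate turn toward it followed by straight flight; see, for example, [7, Section III-A]. Writing $\vartheta$ for the turn angle and $D$ for the straight length, we have

$$\tau=\vartheta+D,\qquad D=\sqrt{r^2-2Y},\qquad 
\vartheta=\arg\frac{X+\mathrm i(Y-1)}{D-\mathrm i}\in[0,2\pi). \tag{13}$$

Since $Y=1-\cos\vartheta+D\sin\vartheta\ge0$, for $D>0$ we obtain

$$\vartheta\le\pi+2\arctan(1/D), \tag{14}$$

with equality when the target is directly behind the vehicle. The argument in (13) could jump only where $\vartheta=0$. There $D=r>0$, and (14) excludes a jump. Thus $\tau$ is continuous on the non-enclosed states with $r>0$.

For a deadline $T$, apply the *retreat* command

$$a=\begin{cases}\bar a,&0\le\sigma<\pi,\\-\bar a,&-\pi<\sigma<0,\\0,&\sigma=\pi\end{cases} \tag{15}$$

until the first instant at which the target is not enclosed and $t+\tau=T$. Then follow the minimum-time route. Turning away to use up spare time is also the mechanism of [7], and the feasible lengths themselves are known from [9]. The point to check is that a jump of $\tau$ cannot skip the deadline.

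**Proposition 1.** If $r>0$ and $T-t_0\ge\max\{\tau,5\pi/2\}$ at time $t_0$, this rule first reaches the target at $T$. Consequently, for kinematic vehicles under Assumptions 2 and 3, conclusions (i) and (ii) of Theorem 3 hold with

$$H_i=\frac{5\pi V_i}{2\bar a_i},$$

when the rule is applied with deadline $T_i^0$ from $t_i$ and restarted with deadline $T_i(t_e)$ at $t_e$.

*Proof.* Up to reflection, the target has body coordinates $(X,Y)$. The nearer turning center is $(0,1)$ and the farther one is $(0,-1)$. Write $(X,Y+1)=\varrho(\sin\chi,\cos\chi)$, where $\varrho>1$ and $|\chi|<\pi/2$.

Under (15), $\varrho$ is constant and $\dot\chi=-1$ until the target is directly behind. The vehicle then flies straight away from it. Thus retreat never meets the target, and $t+\tau\to\infty$ along it.

The target is enclosed exactly when $\varrho<3$ and $|\chi|<\chi_0$, where $\chi_0$ is the angle opposite the side $1$ in the triangle with sides $1,2,\varrho$. Let $\beta$ be the angle opposite the side $\varrho$. Since $\varrho>1$, we have $\beta>\chi_0$.

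If the target is enclosed at some time during retreat, let $t_1$ be the instant at which $\chi=-\chi_0$. The target then lies on the nearer circle, at arc length $2\pi-\beta$. Hence

$$t_1-t_0+\tau(t_1)<\frac\pi2+\chi_0+2\pi-\beta<\frac{5\pi}2. \tag{16}$$

If the target is never enclosed, put $t_1=t_0$. In either case, $t_1+\tau(t_1)\le T$.

The function $t+\tau$ is nondecreasing along retreat, by the definition of minimum time. So (16) rules out a switch before $t_1$. On $[t_1,\infty)$ the function is continuous, and therefore has a first instant at which it equals $T$. The minimum-time route from that state first reaches the target at $T$.

At time $t_e$, vehicle $i$ is on a route that arrives at $T_i^0\ge t_e+H_i$. The agreed deadline is at least $T_i^0$, so the hypothesis holds again at the restart. ∎

By (16), $\tau<5\pi/2$ whenever the target is enclosed, and (8) then gives $T_i^0=t_e+H_i$. The guidance layer therefore needs only (13) and (15). It is defined for every lead angle, including $0$ and $\pm\pi/2$.

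### 4.2 Limits of Achievable Performance

Consider deterministic causal laws in which a vehicle uses only its own state, its seeker if it has one, and messages received over active edges. Fix a network schedule. Call a law *successful* if it gives simultaneous first arrival for all target positions and initial states allowed by Assumption 2.

**Proposition 2.** For every successful law:

(a) The union of the communication graphs over time is strongly connected.

(b) If some vehicle receives no message before time $s$, then $T\ge s$.

For kinematic vehicles with $V=\bar a=1$ and $t_a=0$, the following also hold:

(c) For two seeker-equipped vehicles, there are initial conditions with $T^*\to0$ and $\liminf T\ge\pi$.

(d) If a seeker-less vehicle receives no message before time $s\le\pi$, there are initial conditions with $T^*\to\infty$ and $\liminf\,(T-T^*)\ge s+\sin s$.

*Proof.* If there is no directed path from $j$ to $i$, the arrival time of $i$ does not depend on the initial position of $j$. Moving $j$ far enough away contradicts success. This proves (a). An arrival made before any message is received is likewise independent of the other vehicles, which proves (b).

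For (c), let the vehicles point at the target from small ranges $r_0$ and $2r_0$, so that $T^*=2r_0$. For $t\le\pi$, the first vehicle advances at least $\sin t$ along its initial heading. It therefore cannot be at the target at any time in $(\arcsin r_0,\ \pi-\arcsin r_0)$. Since $T\ge2r_0>\arcsin r_0$, we get $T\ge\pi-\arcsin r_0$.

For (d), the path of the uninformed vehicle on $[0,s]$ does not depend on the target. Place the target at distance $R$ directly behind its state at time $s$. Place the other vehicles at a fixed permitted range from the target, and let $R\to\infty$. By (13) and the equality case of (14), $T\ge s+R+\pi$. The initial range of the uninformed vehicle is

$$r(0)=R-\int_0^s\cos\big(\gamma(t)-\gamma(s)\big)\,dt+o(1)\le R-\sin s+o(1).$$

For large $R$ this vehicle determines $T^*$, and (13)–(14) give $T^*\le r(0)+\pi+o(1)$. Subtracting the two bounds proves the claim. ∎

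With the unbounded gains of Remark 1, Assumption 3 allows a seeker-equipped vehicle to hear nothing until any $s<t_e$. By (b), the term $t_e$ in (10) cannot be removed. By (c), neither can $H$. Assumption 3 also allows a seeker-less vehicle to hear nothing until any $s<t_p$. Since $(t_p+\sin t_p)/t_p\to2$ as $t_p\to0$, part (d) shows that no law satisfies (10) in general with a coefficient of $t_p$ below $2$.

## 5 Concluding Remarks

Under Assumptions 1–3, predefined-time agreement on the exact time-to-go is compatible with nonlinear airframe dynamics, hard limits, arbitrary headings and switching directed graphs. Above the threshold $t_e+H$, the team arrives as early as its slowest member could arrive alone from the start of its guided flight. For launches at trim, the absence of seekers then costs at most $(2+\varepsilon)t_p$, and the factor $2$ is the best possible.

For general airframes, the constant $H$ comes from compactness arguments, and each vehicle must solve its own trajectory planning problems. The models are assumed known, and the robustness proved here covers only actuator disturbances. Explicit values of $H$ for airframes with lag, and guarantees under wind or measurement noise, are not obtained here.
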